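# WEAK CONVERGENCE OF SUCCESSIVE APPROXIMATIONS ON NONCONVEX SETS

Claude

*Autonomous unpublished manuscript*

Z. Opial [10] proved that if an asymptotically regular nonexpansive mapping $T$ of a closed convex subset of a Hilbert space into itself has a fixed point, then every sequence $\{T^nx\}$ converges weakly. He also showed that the norm inequality behind his proof is false in $L^p$ for $p\ne2$. The theorem was nevertheless extended to $L^p$, $1<p<\infty$, in the work of Baillon [1], Bruck [4] and Reich [11]. Their arguments use the convexity of the domain, whereas in Hilbert space the domain may be any set (Djafari Rouhani [5]).

The purpose of this note is to find what becomes of the theorem in $L^p$ when convexity is given up. Let $D\subset L^p[0,1]$, $1<p<\infty$, and let $T:D\to D$ be nonexpansive and asymptotically regular, with a fixed point. We show that the weak convergence of $\{T^nx\}$ is guaranteed

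(a) with no further assumption, if and only if $p\le2$;

(b) by the assumption that its weak cluster points are fixed points, if and only if $p\le4$;

(c) by the assumption that $D$ is star-shaped about a fixed point, if and only if $p$ is not one of the numbers $4,6,8,\dots$.

Two lemmas are proved in §1. The convergence theorems, including a mean ergodic theorem in cases (a) and (c), are in §2, and the counterexamples are in §3. In §4 we apply these results to spaces of vector valued functions. In §5 we show that convexity can be dropped in reflexive spaces with a weakly continuous duality mapping, but not in all uniformly convex spaces satisfying Opial's inequality.

**1.** Our Banach spaces are real, and $L^p$ stands for $L^p(\Omega,\nu)$ with $\nu$ $\sigma$-finite and $1<p<\infty$. Let $D$ be any set in a Banach space and let $T:D\to D$ be *nonexpansive*, that is, $\|Tx-Ty\|\le\|x-y\|$. An orbit $x_n=T^nx$ is *asymptotically regular* if $x_{n+1}-x_n\to0$, and $T$ is so called if all its orbits are. The orbit is *weakly almost convergent* if the averages $(x_n+\dots+x_{n+N-1})/N$ converge weakly as $N\to\infty$, uniformly in $n$, to a limit independent of $n$. The set $D$ is *star-shaped about* $z$ if it contains the segment from $z$ to each of its points. If $T$ has a fixed point, all orbits are bounded.

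A *mean* is a positive linear functional $M$ on the bounded real sequences which extends the limit. We write its value as $M_na_n$. Means are applied weakly to bounded sequences in a reflexive space.

We call $M$ *admissible* for a bounded orbit $\{x_n\}$ if $M$ is a Banach limit, or if the orbit is asymptotically regular and $M$ is arbitrary. In either case

$$M_k\,\phi(x_{k+m})=M_k\,\phi(x_k)\qquad(m=1,2,\dots)\tag{1}$$

for every function $\phi$ that is Lipschitzian on bounded sets.

Suppose that the space is reflexive and that the vector $M_nx_n$ is the same for all admissible $M$. Then the orbit is weakly almost convergent, by Lorentz's theorem [8] that a bounded real sequence is almost convergent when all Banach limits agree on it. If the orbit is also asymptotically regular, it is weakly convergent, since every weak cluster point has the form $M_nx_n$.

LEMMA 1. *Let $\{x_n\}$ be a bounded orbit of a nonexpansive mapping $T:D\to D$, and let $\Gamma$ be the difference of two admissible means. Then*

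$$\Gamma_n\Gamma_k\,\|sx_n-tx_k\|^p=0\tag{2}$$

*for $s,t\in\{0,1\}$. If the space is uniformly convex, $D$ is star-shaped about $0$ and $T0=0$, then (2) holds for all $s,t\in[0,1]$.*

PROOF. Since $\Gamma$ annihilates convergent sequences, (2) is clear when $st=0$. In the other cases it suffices to show that $F(n)=M_k\|sx_n-tx_k\|^p$ converges for each admissible $M$. If $s=t=1$, then (1) and the inequality $\|x_{n+1}-x_{k+1}\|\le\|x_n-x_k\|$ show that $F$ is nonincreasing.

Under the additional assumptions, $\|x_n\|$ decreases to a limit $\rho$. Put

$$\epsilon_n(t)=\sup_m\|T^m(tx_n)-tx_{n+m}\|,$$

so that $\epsilon_n(1)=0$. For $0<t<1$, the vectors

$$a=\frac{T^m(tx_n)}{t},\qquad b=\frac{x_{n+m}-T^m(tx_n)}{1-t}$$

have norms at most $\|x_n\|$, while $ta+(1-t)b=x_{n+m}$ has norm at least $\rho$. By uniform convexity, $a-b\to0$ as $n\to\infty$, uniformly in $m$. As $T^m(tx_n)-tx_{n+m}=t(1-t)(a-b)$, we get $\epsilon_n(t)\to0$. Now

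$$\|sx_{n+m}-tx_{k+m}\|\le\|sx_n-tx_k\|+\epsilon_n(s)+\epsilon_k(t).$$

Taking $p$th powers and applying $M_k$, we find $F(n+m)\le F(n)+C\epsilon_n(s)$, with $C$ independent of $m$ and $n$. Hence $F$ converges.

The use of means in this subject goes back to Takahashi [15]. The estimate of $\epsilon_n(t)$ is the one used for convex domains in [4] and [11].

Now suppose that $p$ is not an even integer, and let $r$ be the integer with $2r-2<p<2r$. Let $H$ be the space of complex functions on $\Omega\times(0,\infty)$ that are square integrable for $d\nu\,\xi^{-p-1}d\xi$, with the real inner product $\langle a,b\rangle=\operatorname{Re}\int a\bar b$. For $x\in L^p$ put

$$(\Psi x)(\omega,\xi)=\psi(\xi x(\omega)),\qquad \psi(s)=e^{is}-\sum_{l<r}\frac{(is)^l}{l!}.$$

For $l<r$, let $g_l(t)$ be the coefficient of $s^l$ in the Taylor expansion of $|s-t|^p$ at $s=0$. Thus $|g_l(t)|\le C|t|^{p-l}$.

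LEMMA 2. *$\Psi$ maps bounded subsets of $L^p$ to bounded subsets of $H$, and for some constant $\kappa$*

$$\langle\Psi x,\Psi y\rangle=\kappa\Big\{\|x-y\|^p-\sum_{l<r}\int\big(x^lg_l(y)+y^lg_l(x)\big)\,d\nu\Big\}.\tag{3}$$

*If $2<p<4$, then $\kappa>0$.*

PROOF. Since $|\psi(s)|\le C\min(|s|^r,|s|^{r-1})$, a change of variable shows that $\|\Psi x\|^2$ is a finite positive multiple of $\|x\|^p$.

Let $c(u)$ be $\cos u$ minus its Taylor polynomial of degree $2r-2$. Then

$$\int_0^\infty c(\xi u)\,\xi^{-p-1}d\xi=\kappa|u|^p\tag{4}$$

for some constant $\kappa$. For bounded $u$, the derivatives of $c(\xi u)$ in $u$ of order at most $2r-2$ are $O(\xi^{2r})$ for $\xi\le1$ and $O(\xi^{2r-2})$ for $\xi\ge1$. So (4) may be differentiated $2r-2$ times under the integral sign.

Let $P_s$ denote the passage to the Taylor polynomial of degree $r-1$ at $s=0$. Put $u=s-t$ in (4) and apply $(I-P_s)(I-P_t)$. This operator annihilates polynomials in $s,t$ of total degree at most $2r-2$, so it carries $c(\xi(s-t))$ to $\operatorname{Re}\psi(\xi s)\overline{\psi(\xi t)}$. On the right side $P_sP_t|s-t|^p=0$, because $p>2r-2$. We therefore obtain

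$$\operatorname{Re}\int_0^\infty\psi(\xi s)\overline{\psi(\xi t)}\,\xi^{-p-1}d\xi=\kappa\Big\{|s-t|^p-\sum_{l<r}\big(s^lg_l(t)+t^lg_l(s)\big)\Big\},$$

and integration over $\Omega$ gives (3).

If $r=2$, then $g_0(t)=|t|^p$ and $g_1(t)=-p|t|^{p-2}t$. For $x=y$, (3) reads $\|\Psi x\|^2=\kappa(2p-2)\|x\|^p$, so $\kappa>0$.

For $p<2$ this is Schoenberg's embedding [14]. The definiteness properties of higher powers are also classical; see [9].

**2.** We begin with cases (a) and (c), in which asymptotic regularity is needed only to pass from the averages to the orbit itself.

THEOREM 1. *Let $D\subset L^p$, let $T:D\to D$ be nonexpansive, and let $x_n=T^nx$ be a bounded orbit. Assume either that $1<p\le2$, or that $p$ is not an even integer and $D$ is star-shaped about a fixed point of $T$. Then $\{x_n\}$ is weakly almost convergent. If it is asymptotically regular, it is weakly convergent.*

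PROOF. Let $\Gamma$ be the difference of two admissible means. We must show that $\Gamma_nx_n=0$. For $p=2$, Lemma 1 gives at once

$$\|\Gamma_nx_n\|^2=-\tfrac12\Gamma_n\Gamma_k\|x_n-x_k\|^2=0.$$

Let $p\ne2$. If $p>2$, translate so that the given fixed point is $0$. With $r$ as above, put $t_j=j/r$ and $c_j=(-1)^j\binom rj$ for $0\le j\le r$. Then $\sum_jc_jt_j^l=0$ for $0\le l<r$. Hence the mapping $\Phi y=\sum_jc_j\Psi(t_jy)$ satisfies

$$(\Phi y)(\omega,\xi)=\sum_jc_je^{i\xi t_jy(\omega)},\qquad \langle\Phi y,\Phi y'\rangle=\kappa\sum_{j,j'}c_jc_{j'}\|t_jy-t_{j'}y'\|^p.$$

When $p<2$, the only nodes $t_j$ are $0$ and $1$. Thus Lemma 1 applies under either hypothesis and yields

$$\|\Gamma_n\Phi x_n\|^2=\Gamma_n\Gamma_k\langle\Phi x_n,\Phi x_k\rangle=0.$$

It remains to recover $x_n$ from $\Phi x_n$. Fix $A\subset\Omega$ of finite measure and numbers $z,\delta\in(0,1)$. Take the inner product of $\Gamma_n\Phi x_n$ with the function equal to $i\xi^{p-z}$ on $A\times[\delta,1/\delta]$ and to $0$ elsewhere. This gives

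$$\Gamma_n\int_A\int_\delta^{1/\delta}\sum_jc_j\sin(\xi t_jx_n)\,\xi^{-1-z}\,d\xi\,d\nu=0.$$

Put

$$\gamma(z)=\int_0^\infty\xi^{-1-z}\sin\xi\,d\xi>0,\qquad \sigma(z)=\sum_{j\ge1}c_jt_j^z.$$

The inner integral above differs from $\gamma(z)\sigma(z)|x_n|^z\operatorname{sgn}x_n$ by at most $C_z(\delta^{1-z}|x_n|+\delta^z)$. Letting $\delta\to0$, we find that

$$\Gamma_n\int_A|x_n|^z\operatorname{sgn}x_n\,d\nu=0\qquad\text{whenever }\sigma(z)\ne0.$$

The function $\sigma$ is entire and tends to $c_r\ne0$ as $z\to+\infty$, so its zeros are isolated. We may therefore let $z$ increase to $1$. Since

$$\sup_{s\in\mathbb R}\frac{\big||s|^z\operatorname{sgn}s-s\big|}{1+|s|^p}\to0\qquad(z\uparrow1),$$

we get $\int_A\Gamma_nx_n\,d\nu=0$. As $A$ is arbitrary, $\Gamma_nx_n=0$.

The case $p=2$ is the result of [5]. Theorem 1 does not assert that the limit is a fixed point, or even that it belongs to $D$. The even integers are exceptional here for the same reason as in the equimeasurability theorem of Plotkin and Rudin [12]: for them $|s-t|^p$ is a polynomial.

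Opial's starting point was the result of Browder and Petryshyn [3] that the weak cluster points of the orbit are fixed points. The next theorem shows that for $p\le4$ his conclusion follows from theirs, whatever the domain.

THEOREM 2. *Let $D\subset L^p$, $1<p\le4$, and let $T:D\to D$ be nonexpansive. A bounded asymptotically regular orbit, all of whose weak cluster points are fixed points of $T$, is weakly convergent.*

PROOF. By Theorem 1 we may assume that $p>2$. Write $Jx=|x|^{p-2}x$ and $(f,x)=\int fx\,d\nu$. For $2<p<4$, formula (3) becomes

$$\|x-y\|^p=\kappa^{-1}\langle\Psi x,\Psi y\rangle+\|x\|^p+\|y\|^p-p(Jx,y)-p(Jy,x),\qquad\kappa>0.\tag{5}$$

For $p=4$ the same identity holds with $H=L^2$, $\Psi x=x^2$ and $\kappa=1/6$.

Let $u$ and $v$ be weak cluster points of the orbit $\{x_n\}$. Choose means with $M_nx_n=u$ and $M'_nx_n=v$, and put $\Gamma=M-M'$. For a function $\phi$ bounded on bounded sets, define

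$$\Lambda\phi=\Gamma_n\phi(x_n)-\phi(u)+\phi(v).$$

Then $\Lambda$ annihilates constants and continuous linear functionals. Apply it to (5), first in $y$ and then in $x$. The last four terms disappear, and

$$\Lambda_x\Lambda_y\|x-y\|^p=\kappa^{-1}\|\Lambda\Psi\|^2\ge0.$$

On the other hand, direct expansion gives

$$\Lambda_x\Lambda_y\|x-y\|^p=\Gamma_n\Gamma_k\|x_n-x_k\|^p-2\Gamma_n\big(\|x_n-u\|^p-\|x_n-v\|^p\big)-2\|u-v\|^p.$$

The first term on the right vanishes by Lemma 1. The second vanishes because $u$ and $v$ are fixed points, so that $\|x_n-u\|$ and $\|x_n-v\|$ converge. Hence $u=v$.

The hypothesis on the cluster points is satisfied when $D$ is weakly closed and $I-T$ is demiclosed. In particular, it holds on weakly closed sets for weakly continuous mappings, the class studied by Schaefer [13].

**3.** None of the restrictions on $p$ in §2 can be relaxed, even for weakly compact domains.

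THEOREM 3. *For each $p>2$ there exist a weakly compact set $D\subset L^p[0,1]$, a nonexpansive asymptotically regular mapping $T:D\to D$ with a fixed point, and a point $x\in D$ such that neither $\{T^nx\}$ nor its sequence of Cesàro means converges weakly.*

*If $p>4$, the example can be chosen so that $T$ is weakly continuous and all weak cluster points of its orbits are fixed points.*

*If $p=4,6,8,\dots$, there is also an example in which $D$ is star-shaped about a fixed point.*

PROOF. We first explain how an equilateral sequence gives rise to an orbit. Let $Y$ be a space isometric to $L^p[0,1]$. Let $y_0,y_1,\dots$ and $w_0,w_1,\dots$ be elements of $Y$ with the following properties:

(i) $\|y_k\|$ is independent of $k$, and $\|y_k-y_l\|$ has the same value for all $k\ne l$;

(ii) $w_{k+2}=w_k$, $w_0\ne w_1$, and $y_k-w_k$ tends weakly to $0$.

We work in $L^p([0,1];Y)$, which is again isometric to $L^p[0,1]$. For $t\ge0$ define

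$$f_t(\theta)=y_{\lfloor t+\theta\rfloor},\qquad h_t(\theta)=w_{\lfloor t+\theta\rfloor}\qquad(0\le\theta\le1).$$

The integers $\lfloor s+\theta\rfloor$ and $\lfloor t+\theta\rfloor$ differ on a set of measure $d(s,t)=\min(|s-t|,1)$. Hence

$$\|f_s-f_t\|^p=d(s,t)\,\|y_0-y_1\|^p.\tag{6}$$

The curve $h_t$ is continuous, nonconstant and of period $2$. By dominated convergence, $f_t-h_t$ tends weakly to $0$ as $t\to\infty$. So, with $K=\{f_t:t\ge0\}$ and $W=\{h_t:t\ge0\}$, the set $K\cup W$ is weakly compact.

Let $\tau(t)=\log\log(1+e^{e^t})$. Then $0<\tau'<1$ and $\tau(t)-t\to0$ as $t\to\infty$. By (6), the mapping

$$Tf_t=f_{\tau(t)}$$

is nonexpansive and asymptotically regular on $K$.

The orbit of $f_0$ is $x_n=f_{t_n}$, where $t_n=\log\log(n+e)$. Since $t_n\to\infty$ and $t_{n+1}-t_n\to0$, every point of $W$ is a weak cluster point of this orbit. For each $\epsilon>0$ we have $t_n-t_k\to0$ uniformly for $\epsilon n\le k\le n$. By (6), the distance from $x_n$ to the $n$th Cesàro mean therefore tends to $0$, and the Cesàro means do not converge weakly either.

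It remains to choose the $y_k$ and to extend $T$ to a suitable $D$.

For a pair $(U,V)$ of real random variables with finitely many values, let $(U',V')$ be an independent copy, and put

$$Q=\mathbf E|U-U'|^p+\mathbf E|V-V'|^p-2\mathbf E|U-V'|^p,$$

$$R=\mathbf E|U-\mathbf EV|^p+\mathbf E|V-\mathbf EU|^p-\mathbf E|U-\mathbf EU|^p-\mathbf E|V-\mathbf EV|^p.$$

Multiplying the pair by $\lambda>0$ multiplies $Q$ and $R$ by $\lambda^p$.

Given a finite list of pairs $(U_i,V_i)$, $1\le i\le N$, let the $y_k$ be independent random vectors in $Y=L^p([0,1];\ell^p_{2N})$. We take $y_k$ distributed as $(U_1,V_1,\dots,U_N,V_N)$ for even $k$, and as $(V_1,U_1,\dots,V_N,U_N)$ for odd $k$. Let $w_k=\mathbf Ey_k$.

The coordinates of the vectors $y_k-w_k$ form uniformly bounded orthogonal sequences, so $y_k-w_k$ tends weakly to $0$. The norm $\|y_k\|$ is independent of $k$. Moreover:

- for $k\ne l$, $\|y_k-y_l\|^p$ depends only on the parity of $k-l$, and its two values differ by the sum of the numbers $Q$ over the list;
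- $\|y_k-w_l\|^p$ depends only on the parity of $k-l$, and its two values differ by the sum of the numbers $R$.

Thus (i) and (ii) hold if $\sum Q=0$ and some pair in the list has unequal expectations.

Let $Z$ take the values $2$ and $-1$ with probabilities $1/3$ and $2/3$, as in the example of [10, §5]. Then $\mathbf EZ=0$. The derivative of $\mathbf E|Z-c|^p$ at $c=0$ is $-p(2^{p-1}-2)/3<0$, so we can fix $c>0$ with

$$\beta=\mathbf E|Z|^p-\mathbf E|Z-c|^p>0.$$

We shall use five pairs.

- $\pi_1=(0,1)$, a pair of constants. Here $Q=-2$ and $R=2$.
- $\pi_2=(0,V)$, where $V=\pm1$ with equal probabilities. Here $Q=2^{p-1}-2>0$ and $R=0$.
- $\pi_3=(Z-c,Z-c)$. Here $Q=R=0$.
- $\pi_4=(Z,c-Z)$. Here $R=-2\beta<0$.
- $\pi_5=(U,V)$, where $U$ has the law $\frac14(\delta_{-\epsilon}+\delta_\epsilon+2\delta_1)$ and $V$ has the law $\frac14(2\delta_0+\delta_{1-\epsilon}+\delta_{1+\epsilon})$. The expectations are equal, so $R=0$.

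For $\pi_5$ we have $8Q=\Delta(0)-\Delta(1)$, where $\Delta(a)$ is the central fourth difference of $|s|^p$ at $a$ with step $\epsilon$. As $\epsilon\to0$,

$$\Delta(0)=O(\epsilon^p),\qquad \Delta(1)\sim p(p-1)(p-2)(p-3)\,\epsilon^4.$$

So if $p>4$, we can fix $\epsilon$ with $Q<0$.

*The case $p>2$.* Take $\pi_1$, a multiple of $\pi_2$ chosen so that $\sum Q=0$, and $\lambda\pi_3$. The last pair contributes $2\lambda^p\beta$ to $\|y_k-w_l\|^p-\|y_k\|^p$. For large $\lambda$ we therefore have $\|y_k\|\le\|y_k-w_l\|$ for all $k,l$. Consequently

$$\|Tf_t\|=\|f_t\|\le\|f_t-h_s\|\qquad(s,t\ge0).$$

Setting $T=0$ on $W\cup\{0\}$ gives the required mapping of $D=K\cup W\cup\{0\}$.

*The case $p>4$.* Take $\pi_1$ and a multiple of $\pi_4$ chosen so that $\sum R=0$. Then add a multiple of $\pi_2$ or of $\pi_5$ so that $\sum Q=0$; this does not change $\sum R$.

Now $\|y_k-w_l\|$ is independent of $k$ and $l$, so $\|f_t-h_s\|$ is independent of $t$. Setting $T=I$ on $W$ gives a nonexpansive mapping of $D=K\cup W$. All weak cluster points of its orbits lie in $W$. It is weakly continuous, because $\|Tf_t-f_t\|\to0$ as $t\to\infty$.

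*The case $p=4,6,8,\dots$.* Here we choose the $y_k$ differently. Let $q$ be a polynomial that is orthogonal on $[-1,1]$ to $1,s^2,s^3,\dots,s^p$ but not to $s$, scaled so that $|q|\le1/2$ there. Let the $y_k$ be independent random variables with values in $[-1,1]$, having density $1/2$ for even $k$ and $1/2+q$ for odd $k$. Let $w_k=\mathbf Ey_k$. Then (ii) holds.

The moments of $y_k$ of orders $2,\dots,p$ are independent of $k$, and that of order $p-1$ is zero. Let $k\ne l$ and $a,b\ge0$. In the binomial expansion of $\mathbf E(ay_k-by_l)^p$, a first moment occurs only multiplied by a moment of order $p-1$. Hence this expectation is a number $G(a,b)$ independent of $k$ and $l$, which gives (i). The odd terms of the expansion vanish and the even terms are nonnegative, so

$$G(a,b)\ge(a^p+b^p)\|y_0\|^p\ge|a-b|^p\|y_0\|^p.$$

It follows that

$$\|af_s-bf_t\|^p=(1-d(s,t))\,|a-b|^p\|y_0\|^p+d(s,t)\,G(a,b)$$

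is a nondecreasing function of $d(s,t)$.

Also, since $\mathbf Ey_k^{p-1}=0$, the constant nearest to $y_k$ in $L^p$ is $0$. Therefore $\|af_t-bh_s\|\ge a\|y_0\|$.

These two facts show that

$$T(af_t)=af_{\tau(t)},\qquad T(ah_t)=0\qquad(0\le a\le1)$$

is a well defined nonexpansive mapping of the weakly compact set $D=[0,1]\cdot(K\cup W)$. This set is star-shaped about the fixed point $0$, and $T$ is asymptotically regular. The proof is complete.

By the theorems of [4] and [11], none of these mappings extends to a nonexpansive self-mapping of a closed convex subset of $L^p$.

**4.** The same construction determines the vector valued $L^p$ spaces in which no assumption on the domain is needed. We use the following theorem of Bretagnolle, Dacunha-Castelle and Krivine [2]. For $1\le p\le2$, a Banach space $B$ is linearly isometric to a subspace of an $L^p$ space, over some measure, if and only if

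$$\sum_{i,j}a_ia_j\|e_i-e_j\|^p\le0\tag{7}$$

for all finite families of vectors $e_i\in B$ and real numbers $a_i$ with $\sum a_i=0$.

THEOREM 4. *Let $B\ne\{0\}$ be a Banach space and $1<p<\infty$. The following are equivalent.*

(i) *Every bounded asymptotically regular orbit of a nonexpansive self-mapping of a subset of $L^p([0,1];B)$ is weakly convergent.*

(ii) *$p\le2$, and $B$ is linearly isometric to a subspace of an $L^p$ space.*

PROOF. Assume (ii). An orbit lies in $L^p([0,1];B_0)$ for some separable subspace $B_0$ of $B$, and this space embeds isometrically in an $L^p$ space over a $\sigma$-finite measure. So (i) follows from Theorem 1.

If (ii) fails, there is a pair of $B$-valued random variables, with finitely many values, for which $Q>0$; here norms replace absolute values in the definition of $Q$. Indeed, for $p>2$ we take $\pi_2$ on a line of $B$. For $p\le2$ we take a family violating (7), and use the normalized positive and negative parts of $\sum a_i\delta_{e_i}$ as the two laws.

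Adjoin the pair of constants $(0,e)$, where $2\|e\|^p=Q$. For this list of two pairs $\sum Q=0$, so (6) holds. The construction of §3 gives a nonexpansive asymptotically regular mapping of the bounded curve $K$, in a space isometric to $L^p([0,1];B)$. The component of $f_t$ coming from $(0,e)$ is a continuous, nonconstant, periodic function of $t$. Hence the orbit of $f_0$ is not weakly convergent.

In particular, $L^2([0,1];B)$ has property (i) only when $B$ is a Hilbert space.

**5.** Let us return to the two hypotheses on the space that appear in [10]. The stronger one is the existence of a duality mapping $J$, with some gauge $\mu$, which is weakly continuous on sequences. The weaker one, now called *Opial's property*, requires that

$$\liminf\|y_n-y\|>\liminf\|y_n-v\|$$

whenever $y_n$ tends weakly to $v$ and $y\ne v$.

In a reflexive space, Opial's property is enough for weak convergence on weakly closed domains, convex or not; see Emmanuele [6] for that setting. On arbitrary domains the two hypotheses have different consequences.

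THEOREM 5. *In a reflexive space with a weakly continuous duality mapping, every bounded asymptotically regular orbit of a nonexpansive self-mapping of an arbitrary set is weakly convergent.*

*On the other hand, there is a uniformly convex space with Opial's property in which a nonexpansive asymptotically regular self-mapping of a closed bounded set has a fixed point and an orbit that is not weakly convergent.*

PROOF. Let $\Theta(t)=\int_0^t\mu$. Since $Jx$ is a subgradient of $\Theta(\|\cdot\|)$ at $x$, we have

$$\Theta(\|a+b\|)-\Theta(\|a\|)=\int_0^1(J(a+tb),b)\,dt.$$

If $y_i$ tends weakly to $v$, take $a=y_i-v$ and $b=v-y$. Dominated convergence gives the known relation (see [7])

$$\Theta(\|y_i-y\|)-\Theta(\|y_i-v\|)\to\Theta(\|y-v\|).\tag{8}$$

Let a subsequence $x_{k_i}$ of the orbit tend weakly to $v$. By asymptotic regularity,

$$\|x_{n+1}-x_{k_i}\|\le\|x_n-x_{k_i}\|+o(1)\qquad(i\to\infty).$$

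So (8) yields $\|x_{n+1}-v\|\le\|x_n-v\|$. Thus $L(v)=\lim\Theta(\|x_n-v\|)$ exists for every weak cluster point $v$. For two such points, (8) gives $L(u)-L(v)=\Theta(\|u-v\|)$. Interchanging $u$ and $v$ shows that $u=v$, which proves the first assertion.

For the second, let $X=\mathbb R^2\times L^2(\mathbb R)\times L^2(\mathbb R)$, with the norm

$$\|(w,y,z)\|^2=|w|^2+\big(\|y\|_2^4+\|z\|_2^4\big)^{1/2}.$$

Being formed from Hilbert spaces by an $\ell^4$ sum and an $\ell^2$ sum, $X$ is uniformly convex. Suppose that $(w_n,y_n,z_n)$ tends weakly to $0$, and pass to a subsequence along which $\|y_n\|_2^2\to a$ and $\|z_n\|_2^2\to b$. The squared distance to $(w,y,z)$ then tends to

$$|w|^2+\big((a+\|y\|_2^2)^2+(b+\|z\|_2^2)^2\big)^{1/2},$$

which has a strict minimum at the origin. So $X$ has Opial's property.

Identify $\mathbb R^2$ with $\mathbb C$, and let $\chi_t$ be the indicator function of $[t,t+1]$. For a small $\epsilon>0$ and $t\ge0$, put

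$$\alpha_t=\frac\pi4+\epsilon\sin t,\qquad f_t=\big(e^{i\alpha_t/2},\ \sqrt{\cos\alpha_t}\,\chi_t,\ \sqrt{\sin\alpha_t}\,\chi_t\big).$$

Then $\|f_t\|^2=2$. For $|s-t|\ge1$,

$$\|f_s-f_t\|^2=2-2\cos\frac{\alpha_s-\alpha_t}2+\big(2+2\cos(\alpha_s-\alpha_t)\big)^{1/2}=2.\tag{9}$$

For $0\le d\le1$, let $F(s,d)=\|f_{s+d}-f_s\|^2$. The squared norms of the three components of $f_{s+d}-f_s$ are smooth in $(\epsilon,s,d)$, periodic in $s$, and zero at $d=0$. At $\epsilon=0$ they equal $0$, $\sqrt2\,d$ and $\sqrt2\,d$. Hence, for small $\epsilon$, the quotient $F/d$ extends to a smooth function of $(\epsilon,s,d)$, periodic in $s$ and equal to $2$ at $\epsilon=0$. It follows that

$$|\partial_sF|\le C\epsilon d,\qquad \partial_dF\ge2-C\epsilon.$$

Fix $\epsilon>0$ with $C\epsilon\le1/2$. Let two parameters $s<t$ both move according to the equation $\dot s=e^{-s}$. Their difference $d$ decreases. As long as $d\ge1$, the distance $\|f_s-f_t\|$ is constant by (9). When $d\le1$ we have

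$$\dot d=-e^{-s}(1-e^{-d})\le-\tfrac12e^{-s}d,$$

and therefore $\dot F\le e^{-s}d\,(C\epsilon-\tfrac12)\le0$.

The motion over unit time is $t\mapsto\log(e^t+1)$. Thus

$$Tf_t=f_{\log(e^t+1)},\qquad T0=0$$

defines a nonexpansive mapping of the bounded set $\{f_t:t\ge0\}\cup\{0\}$, which is closed by (9). The mapping is asymptotically regular because $F=O(d)$. Finally, $T^nf_0=f_{\log(n+1)}$, and the first component of this sequence does not converge.

The first part of Theorem 5 covers every $\ell^p$, $1<p<\infty$. Thus $\ell^p$ and $L^p[0,1]$, in both of which the convergence theorem holds on convex sets, differ on arbitrary sets exactly when $p>2$.

## REFERENCES

1. J.-B. Baillon, *Comportement asymptotique des itérés de contractions non linéaires dans les espaces $L^p$*, C. R. Acad. Sci. Paris Sér. A-B **286** (1978), A157–A159.
2. J. Bretagnolle, D. Dacunha-Castelle and J.-L. Krivine, *Lois stables et espaces $L^p$*, Ann. Inst. H. Poincaré Sect. B **2** (1966), 231–259.
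3. F. E. Browder and W. V. Petryshyn, *The solution by iteration of nonlinear functional equations in Banach spaces*, Bull. Amer. Math. Soc. **72** (1966), 571–575.
4. R. E. Bruck, *A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces*, Israel J. Math. **32** (1979), 107–116.
5. B. Djafari Rouhani, *Asymptotic behaviour of almost nonexpansive sequences in a Hilbert space*, J. Math. Anal. Appl. **151** (1990), 226–235.
6. G. Emmanuele, *Asymptotic behavior of iterates of nonexpansive mappings in Banach spaces with Opial's condition*, Proc. Amer. Math. Soc. **94** (1985), 103–109.
7. T.-C. Lim and H.-K. Xu, *Fixed point theorems for asymptotically nonexpansive mappings*, Nonlinear Anal. **22** (1994), 1345–1355.
8. G. G. Lorentz, *A contribution to the theory of divergent sequences*, Acta Math. **80** (1948), 167–190.
9. L. Mattner, *Strict definiteness of integrals via complete monotonicity of derivatives*, Trans. Amer. Math. Soc. **349** (1997), 3321–3342.
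10. Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.
11. S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl. **67** (1979), 274–276.
12. W. Rudin, *$L^p$-isometries and equimeasurability*, Indiana Univ. Math. J. **25** (1976), 215–228.
13. H. Schaefer, *Über die Methode sukzessiver Approximationen*, Jber. Deutsch. Math.-Verein. **59** (1957), 131–140.
14. I. J. Schoenberg, *Metric spaces and positive definite functions*, Trans. Amer. Math. Soc. **44** (1938), 522–536.
15. W. Takahashi, *A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space*, Proc. Amer. Math. Soc. **81** (1981), 253–256.
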